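# Folds cost only a margin

Claude

*Autonomous unpublished manuscript*

### Interval mixing characterizes the topological Collet–Eckmann condition among smooth exact maps whose critical points are non-flat folds

**Abstract**

We consider smooth, topologically exact interval maps whose critical points are interior and of finite even order. Such a map is topological Collet–Eckmann if and only if it has an invariant density, bounded away from zero, which satisfies Lardjane's mixing inequality with an exponentially small enlargement of the interval. In that case the kernel estimator of the density has the i.i.d. quadratic risk $O(n^{-4/5})$ outside a set of Hausdorff dimension zero. A quadratic map shows that the enlargement cannot be removed.

KEYWORDS : Nonparametric density estimation, Multimodal maps, Collet–Eckmann condition, Short returns, Reverse Hölder inequality.

This paper asks which smooth maps with critical points obey the inequality that Lardjane [8] found for the $r$-adic transformations. For a map $T$ preserving a probability $\mu$, write

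$$\gamma_k(B)=\mu(B\cap T^{-k}B)-\mu(B)^2 .$$

When $T$ is conjugated by a diffeomorphism to $x\mapsto rx \bmod 1$, Lardjane proves $|\gamma_k(B)|\le 4r^{-k}\mu(B)$ for all intervals $B$. He deduces that the invariant density can be estimated at the i.i.d. rate, and points out that the usual bound $K\rho^k$, which lacks the factor $\mu(B)$, is too weak for his proof. We show that for smooth maps with folds the weak bound implies the strong one, provided that $B$ is given a small margin.

Let $I=[0,1]$. Call $T:I\to I$ *admissible* if it has the following three properties.

- It is of class $C^\infty$.
- It is topologically exact: every nontrivial interval is mapped onto $I$ by some iterate.
- Each critical point $c$ is interior and has finite even order $\ell_c$.

An admissible map is *topological Collet–Eckmann* (TCE) if there is $\lambda_0>1$ such that $|(T^q)'(p)|\ge\lambda_0^q$ whenever $T^qp=p$. This is one of several equivalent definitions (Nowicki and Sands [10], Rivera-Letelier [13]). It holds for all admissible Collet–Eckmann maps, and involves no slow recurrence hypothesis on the critical orbits. We write $|E|$ for Lebesgue measure, and $sB$ for the interval concentric with $B$ and $s$ times as long.

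Let $X_0$ have law $\mu$, put $X_i=T(X_{i-1})$, and set $N_n(B)=\sum_{i<n}\chi_B(X_i)$. The Parzen–Rosenblatt estimator with uniform kernel is

$$f_n(x)=\frac{N_n([x-h_n/2,\,x+h_n/2])}{nh_n}.$$

For expanding maps, its variance and asymptotic normality were studied by Prieur [11]. General results for dynamical systems give i.i.d. rates up to logarithms, under regularity assumptions on the density (Bosq [2], Hang et al. [6]). The density of a TCE map, however, is unbounded near every forward image of a critical point. For maps with critical points, short returns have been controlled around almost every centre (Collet [4]). Hitting times are known around every centre for unimodal maps with a finite critical orbit (Demers and Todd [5]). Our first result is uniform over all intervals, and its hypothesis is necessary.

**Theorem 1** *For an admissible map $T$, the following are equivalent.*

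(a) *$T$ is TCE.*

(b) *$T$ preserves a probability $\mu$ with density bounded away from zero, and there are $K$ and $\rho<1$ such that $|\gamma_k(B)|\le K\rho^k$ for all intervals $B\subset I$ and all $k\ge0$.*

(c) *The same holds with the bound*

$$|\gamma_k(B)|\le K\rho^k\,\mu\big((1+\rho^k)B\big).\tag{1}$$

Let $\mathcal C$ be the critical set and $\mathcal S=\mathcal C\cup\partial I$. Let $Z$ consist of $\bigcup_{j\ge0}T^j\mathcal S$ and of the points $x$ such that, for some $\varepsilon>0$, $\operatorname{dist}(x,T^j\mathcal S)<e^{-\varepsilon j}$ for infinitely many $j$. Since $\sum_je^{-\varepsilon sj}<\infty$ for all $s>0$, the set $Z$ has Hausdorff dimension zero. Put $f(x)=\lim_{r\to0}\mu([x-r,x+r])/2r$ when this limit exists.

**Theorem 2** *Let $T$ be admissible and TCE, with $\mu$ as above.*

(i) *For every $m\ge2$, every interval $B\subset I$ and every $n$, the $m$-th cumulant of $N_n(B)$ is at most $C_m\,n\,\mu(2B)$ in absolute value.*

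(ii) *If $x\notin Z$, then $f(x)$ exists and is finite, and for $h_n$ proportional to $n^{-1/5}$,*

$$\mathbb E\big((f_n(x)-f(x))^2\big)=O(n^{-4/5}).$$

(iii) *Let $x$ be any interior point where $f(x)$ exists and is finite. If $h_n\to0$ and $nh_n\to\infty$, then $\sqrt{nh_n}\,(f_n(x)-\mathbb Ef_n(x))$ converges in law to $\mathcal N(0,v f(x))$. Here $v=1$ if $x$ is not periodic, and $v=(\Lambda+1)/(\Lambda-1)$ if $x$ has least period $q$ and $\Lambda=|(T^q)'(x)|$.*

Without the margin, both (1) and (i) are false.

**Theorem 3** *There are an admissible TCE quadratic map, a constant $b>0$, and intervals $B$ of arbitrarily small length $h$, such that*

$$\gamma_{3i}(B)\ge b\,\mu(B)\quad\text{for }0\le i\le b\log(1/h),$$

$$\operatorname{Var}N_n(B)\ge b\,n\,\mu(B)\log(1/h)\quad\text{for }n\ge\log(1/h).$$

The proofs rest on three lemmas, in which $T$ is admissible and TCE. The letters $C$ and $b$ denote positive constants which may change from line to line. Open subintervals of $I$ are open relative to $I$, and $B(x,r)=(x-r,x+r)\cap I$. We use three known facts.

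*Shrinking* ([13], Corollary A). There are $\delta_0>0$ and $\lambda>1$ such that $|W|\le\lambda^{-n}$ for every interval $W$ with $|T^nW|\le\delta_0$.

*Mixing* ([13], Corollaries A and B). There are an absolutely continuous invariant probability $\mu$ and $\rho_0<1$ such that

$$|\operatorname{Cov}_\mu(\varphi\circ T^n,\psi)|\le C\sup|\varphi|\operatorname{Lip}(\psi)\,\rho_0^n$$

for continuous $\varphi$ and Lipschitz $\psi$. This measure comes from a Young tower over an interval ([13], §1.3; [14], [15]). Its density is therefore bounded below on that interval, and hence on $I$ by exactness.

*Koebe principle* ([9], Chapter IV; [13], Lemma 2.1). Suppose that $T^n$ maps an interval diffeomorphically onto $U$, with $|U|\le\delta_0$. Then its distortion is at most $C(\eta)$ over the points of $U$ at distance at least $\eta|U|$ from both endpoints.

Fix $L\ge\max(2,\lambda,\sup|T'|,\sup|T''|)$, so that $|(T^n)''|\le L^{2n}$. An interval of length $\varepsilon$ stays shorter than $\delta_0$ during $\log(\delta_0/\varepsilon)/\log L$ iterations. With $\kappa=\log\lambda/\log L$, shrinking thus gives

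$$|W|\le C\lambda^{-n}|T^nW|^\kappa\qquad\text{if }|T^nW|\le\delta_0.\tag{2}$$

A *chain* of an open interval $V$ is a sequence $V=V_0,V_1,\dots,V_n$ in which $V_j$ is a component of $T^{-1}V_{j-1}$. Chains correspond bijectively to components of $T^{-n}V$. The *degree* of the chain is the product of the $\ell_c$ over all pairs $(j,c)$ with $j\ge1$ and $c\in V_j\cap\mathcal C$.

We only use chains with $|V|\le\delta_1$, where $\delta_1$ is small. By (2), we may assume that all $V_j$ are shorter than $\delta_0/2$, and that those meeting $\partial I$ are at a definite distance from $\mathcal C$. We may also assume that a $V_j$ containing $c$ lies well inside a neighbourhood where $T-T(c)=\pm\psi^{\ell_c}$, with $\psi$ a diffeomorphism of distortion less than 2. As $\ell_c$ is even,

$$B(c,|V_j|/3)\subset V_j\qquad\text{if }j\ge1\text{ and }c\in V_j.\tag{3}$$

We also recall an argument of Przytycki [12]. On $B(c,L^{-m}/2)$ we have $|(T^m)'|\le1/2$. By exactness this ball is not mapped into itself, so $|T^mc-c|>L^{-m}/4$. If $c\in V_i\cap V_j$ with $i<j$, then $T^{j-i}c\in V_i$. For $\delta_1$ small, (2) then gives $j-i\ge b\log(1/|V|)$. Consequently,

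$$n\le A\log(1/|V|)\quad\Longrightarrow\quad\text{the degree is at most some }D(A).\tag{4}$$

The first lemma is a standard type of distortion estimate.

**Lemma 1** *Let a chain of $V$ have degree at most $D$. Let $E\subset V$ satisfy $\operatorname{dist}(E,I\setminus V)\ge\eta|V|$ and $|E|\le t|V|$, with $t\le1$. Then, with $C=C(D,\eta)$,*

$$|V_n\cap T^{-n}E|\le Ct^{1/D}|V_n|,$$

*and every interval $W\subset V_n\cap T^{-n}E$ satisfies $|W|\le Ct^{1/D}\operatorname{dist}(W,I\setminus V_n)$.*

**Proof.** Call $(E,U)$ an $(\eta,t)$-pair if $U\supset E$ is an open interval, $\operatorname{dist}(E,I\setminus U)\ge\eta|U|$ and $|E|\le t|U|$.

If $V_j$ avoids $\mathcal S$, then $T:V_j\to V_{j-1}$ is a diffeomorphism onto, and $V_{j-1}$ avoids $\partial I$. The chain therefore splits into at most $3\log_2D+2$ blocks of three kinds: runs where the $V_j$ avoid $\mathcal S$, runs where they all meet $\partial I$, and single critical steps.

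Let $g:V_j\to V_i$ be the iterate of $T$ given by a block of degree $\ell$, and let $(E,U)$ be an $(\eta,t)$-pair with $U\subset V_i$. We claim that $g^{-1}E$ splits into at most two sets $E'$, belonging to $(\eta',Ct^{1/\ell})$-pairs $(E',U')$ with disjoint $U'\subset V_j$. Here $\eta'$ and $C$ depend only on $\eta$.

For the first kind, remove $\eta|U|/2$ from each end of $U$, pull back, and apply the Koebe principle.

For the other two kinds, every interval $U'\subset V_j$ satisfies

$$|U'|\sup_{U'}|g'|\le C|gU'|,\qquad |U'\cap g^{-1}E|\le C\big(|E|/|gU'|\big)^{1/\ell}|U'|.$$

In a boundary run this holds because the $V_j$ stay away from $\mathcal C$ and have bounded total length, so that $g$ has bounded distortion. In a critical step it follows from the same inequalities for $y\mapsto y^\ell$.

Take for $U'$ the components of $g^{-1}U$ that meet $g^{-1}E$; there are at most two. The boundary of $U'$ in $I$ is nonempty and is mapped outside $U$. The first inequality thus gives $\operatorname{dist}(E',I\setminus U')\ge\eta|U'|/C$. Since $|gU'|\ge\eta|U|$, the second gives $|E'|\le C(t/\eta)^{1/\ell}|U'|$. This proves the claim.

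After all the blocks, $V_n\cap T^{-n}E$ is split into $(\eta'',Ct^{1/D})$-pairs with disjoint intervals. An interval $W$ lies in a single one of them. Both assertions follow. ■

The second lemma says that an interval which returns near itself must grow or move by an exponential factor, however small it is.

**Lemma 2** *There are $\theta<1$, $n_0$ and $C$ such that $|V_n|\le C\theta^n|V|$ for every chain with $n\ge n_0$ and $V_n\cap V\ne\emptyset$.*

**Proof.** For an interval $W$, put $\Delta=\operatorname{diam}(W\cup T^nW)$. It suffices to show that $|W|\le C\theta^n\Delta$ whenever $\Delta\le\delta_0$, because $\Delta\le|V_n|+|V|$ for $W=V_n$.

Suppose this fails. Then there is a sequence of pairs $(W,n)$ with $n\to\infty$, $\Delta\le e^{o(n)}|W|$ and $|W|\le\lambda^{-n}$.

If $|W|<L^{-2n}$, enlarge $W$ to an interval of length $L^{-2n}$. By the mean value theorem and the bound on $(T^n)''$, we have $|(T^n)'|\le e^{o(n)}+1$ on the new interval. The relation $\Delta\le e^{o(n)}|W|$ therefore persists. So we may assume that $w=|W|$ lies in $[L^{-2n},\lambda^{-n}]$.

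Fix $x\in W$. We claim that for radii $R=e^{o(n)}w$ there are radii $R'=e^{o(n)}w$ with

$$T^nB(x,R)\subset B(x,R').$$

Take $R'=\tau\Delta$ with $2\le\tau=e^{o(n)}$, and $V=B(x,R')$. For large $n$ we have $|V|\le\lambda^{-n/2}$. By (4), the chain with $V_n\supset W$ has degree at most $D=D(2/\log\lambda)$. Lemma 1, applied with $E=T^nW$, $\eta=1/4$ and $t=1/\tau$, gives

$$\operatorname{dist}(W,I\setminus V_n)\ge\tau^{1/D}w/C.$$

The choice $\tau=2+(CR/w)^D$ proves the claim.

Fix $j$ with $\lambda^j>L^2$, and apply the claim $j$ times, starting from $R=2w$. This gives $|T^{jn}W|\le e^{o(n)}w\le\delta_0$. Shrinking now yields $L^{-2n}\le w\le\lambda^{-jn}$, a contradiction. ■

The main lemma converts Lebesgue measure into invariant measure at every place and every scale. Put

$$\sigma_N(E)=\sum_{n=0}^N|T^{-n}E|,\qquad E^r=\{y:\operatorname{dist}(y,E)<r\},\qquad \ell_*=\prod_{c\in\mathcal C}\ell_c .$$

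Measures are extended by zero outside $I$. Since $\mu$ is mixing and equivalent to Lebesgue measure, $\sigma_N(E)/(N+1)\to\mu(E)$ for every Borel set $E$.

**Lemma 3** *Let $0<\alpha<1/\ell_*$. There is $C$ such that, for all $N$, all Borel sets $E\subset I$ and all $0<r\le1$,*

$$\sigma_N(E)\le C(|E|/r)^\alpha\sigma_N(E^r).$$

*The same inequality holds for $\mu$.*

**Proof.** Let $C_1=C(\ell_*,1/4)$ be the constant of Lemma 1. Choose $t<1$ so small that, with $H=16/t$ and $\beta=H^{-\alpha}/18$, we have $C_1t^{1/\ell_*}\le\beta/2$.

For a small $\delta$, to be chosen last, let $\mathcal I$ be the family of open intervals $U\subset I$ such that $|T^mU|\le\delta$ for some $m\ge0$. This family is stable under taking open subintervals and components of preimages. By (2), its members have length at most $C\delta^\kappa\le\delta_1$. Consider the property

$(P_N)$ : $\ \sigma_N(E)\le\beta\,\sigma_N(B(y,2u))$ whenever $y\in I$, $B(y,2u)\in\mathcal I$, $E\subset B(y,u)$ and $|E|\le tu$.

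*Step 1.* We show that $(P_N)$ implies

$$\sigma_N(E)\le H^\alpha(|E|/r)^\alpha\sigma_N(E^r)\tag{5}$$

for bounded open $E\subset\mathbb R$, provided that all open subintervals of $E^r\cap I$ of length at most $r$ belong to $\mathcal I$. This type of covering argument is familiar in the theory of weak $A_\infty$ weights; see [7].

We may assume $|E|\le r$. Let $E^*\supset E$ be the union of the open intervals $Q\subset\mathbb R$ with $|E\cap Q|>t|Q|/8$. A finite family of intervals has a subfamily with the same union and multiplicity at most two. Hence $|E^*|\le H|E|$. Also $E^*\subset E^{H|E|/2}$.

Suppose that $H|E|\le r$. For $y\in E\cap I$, put $u=\operatorname{dist}(y,\mathbb R\setminus E^*)/4$. No interval centred at $y$ with radius larger than $4u$ is one of the $Q$, so $|E\cap B(y,u)|\le tu$. Thus $(P_N)$ applies to $E\cap B(y,u)$.

Cover a compact subset of $E\cap I$ by finitely many intervals $(y-u,y+u)$, with multiplicity at most two. Their doubles lie in $E^*$. If a double contains $z$, and $d=\operatorname{dist}(z,\mathbb R\setminus E^*)$, then $2u<d<6u$. The original interval then has length greater than $d/3$ and lies within $3d/2$ of $z$. So the doubles have multiplicity at most 18, and

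$$\sigma_N(E)\le18\beta\,\sigma_N(E^*)=H^{-\alpha}\sigma_N(E^*).$$

Repeat this $i$ times, where $i\ge0$ is the largest integer with $H^i|E|\le r$. All the sets obtained lie in $E^r$ and have measure at most $r$. This proves (5).

*Step 2.* We prove $(P_N)$, assuming $(P_{N'})$ for all $N'<N$. Put $V=B(y,2u)$, and write $\sigma_N(E)$ as the sum of $|V_n\cap T^{-n}E|$ over the chains of $V$ with $n\le N$.

If no critical point occurs twice in $V_1,\dots,V_n$, the chain has degree at most $\ell_*$. By Lemma 1, such chains contribute at most $\beta\sigma_N(V)/2$.

Now fix $c\in\mathcal C$. Let $J$ be the set of $j\in[1,N]$ for which there is a chain with $c\in V_j$ and $c\notin V_1\cup\dots\cup V_{j-1}$. Denote this $V_j$ by $U_j$. For given $n$, the sets $T^{-(n-j)}U_j$ with $j\in J$ and $j\le n$ are disjoint subsets of $T^{-n}V$. Hence

$$\sum_{j\in J}\sigma_{N-j}(U_j)\le\sigma_N(V).\tag{6}$$

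When $i\ge1$ and $T^ic\in U_j$, let $U_{j,i}$ be the component of $T^{-i}U_j$ containing $c$. Since $|T^ic-c|\le C\delta^\kappa$, we have $i\ge i_0(\delta)$, where $i_0(\delta)\to\infty$ as $\delta\to0$. The chains in which $c$ occurs at least twice contribute at most

$$\sum_{j\in J}\ \sum_{i\le N-j}\sigma_{N-j-i}(U_{j,i})\le\sum_{j\in J}\sum_i\sigma_{N-j}(U_{j,i}).$$

For small $\delta$, Lemma 2 gives $|U_{j,i}|\le C\theta^i|U_j|\le|U_j|/6$. By (3), the neighbourhood of $U_{j,i}$ of radius $|U_j|/6$ lies in $U_j\in\mathcal I$. As $j\ge1$, the induction hypothesis and (5) yield

$$\sigma_{N-j}(U_{j,i})\le(6CH\theta^i)^\alpha\,\sigma_{N-j}(U_j).$$

The constants $C,H,\theta$ depend neither on $\delta$ nor on $N$. We may therefore fix $\delta$ so that

$$\#\mathcal C\sum_{i\ge i_0(\delta)}(6CH\theta^i)^\alpha\le\beta/2 .$$

Together with (6), this proves $(P_N)$.

Thus (5) holds for all $N$ and all $r\le\delta$. Replacing $r$ by $\delta r/2$ and approximating $E$ from outside by open sets gives the lemma for $\sigma_N$. Dividing by $N+1$ and letting $N\to\infty$ gives it for $\mu$. ■

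From now on $\alpha$ is fixed. Taking $r=1$, we record that

$$\sigma_N(E)\le C(N+1)|E|^\alpha,\qquad\mu(E)\le C|E|^\alpha.\tag{7}$$

**Proof of Theorem 1.** Assume (a). Let $\Phi$ and $\Psi$ be products of at most $m$ factors $\chi_B\circ T^k$, with $0\le k\le s$ in $\Phi$ and $k\ge s+g$ in $\Psi$. Replace $\chi_B$ by a $[0,1]$-valued, $1/\varepsilon$-Lipschitz function which differs from it on a set of length at most $2\varepsilon$. By (7) and mixing, the covariance of $\Phi$ and $\Psi$ is at most $C_m(\varepsilon^\alpha+L^s\rho_0^g/\varepsilon)$ in absolute value. With $\varepsilon=\rho_0^{g/2}$ and $\rho_1=\rho_0^{\alpha/2}$, we obtain

$$|\operatorname{Cov}(\Phi,\Psi)|\le C_mL^s\rho_1^g.\tag{8}$$

In particular $|\gamma_k(B)|\le C\rho_1^k$.

Let $B$ have length $h$ and midpoint $x$, and put $A=2/\log(1/\rho_1)$. If $k\ge A\log(1/h)$, then $\rho_1^{k/2}\le h\le C\mu(B)$, and (1) follows. For bounded $k$, it follows from $|\gamma_k(B)|\le\mu(B)$.

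There remains the case where $k$ is large and $k<A\log(1/h)$, so that $h$ is small. Put

$$\tau=\min(e^{k/2A},\theta^{-k}),\qquad V=B(x,\tau h).$$

Then $|V|\le2h^{1/2}\le h^{1/3}$, so the chains of $V$ of length $k$ have degree at most $D=D(3A)$. By Lemma 2, each component of $T^{-k}V$ that meets $B$ has length at most $C\theta^k\tau h\le Ch$. These components are disjoint, so their total length is also at most $Ch$. Applying Lemma 1 in each of them, with $E=B$, gives

$$|B\cap T^{-k}B|\le C\tau^{-1/D}h.$$

Lemma 3, with $r=\tau^{-1/(2D)}h/2$, turns this into

$$\mu(B\cap T^{-k}B)\le C\tau^{-\alpha/(2D)}\,\mu\big((1+\tau^{-1/(2D)})B\big).$$

Moreover $\mu(B)^2\le Ce^{-\alpha k/A}\mu(B)$ by (7). This proves (c), for $\rho$ close enough to 1.

Clearly (c) implies (b).

Finally assume (b). We adapt the known argument that exponential mixing forces shrinking (see [10], [13]). Consider the symmetric bilinear form

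$$Q(\varphi,\psi)=\operatorname{Cov}(\varphi,\psi\circ T^k)+\operatorname{Cov}(\psi,\varphi\circ T^k).$$

Write $\gamma(s,t)$ for $\gamma_k$ of the interval between $s$ and $t$. Polarization gives

$$Q(\chi_{[s,t]},\chi_{[u,v]})=\gamma(s,v)+\gamma(t,u)-\gamma(s,u)-\gamma(t,v)\le4K\rho^k.$$

If $W$ is an interval and $B=T^kW$ has $\mu(B)\le1/4$, then

$$Q(\chi_W,\chi_B)\ge\mu(W)-2\mu(W)\mu(B)\ge\mu(W)/2.$$

Hence $|W|\le C\rho^k$.

Let $T^qp=p$ and $\Lambda>\max(1,|(T^q)'(p)|)$. For small $\varepsilon$, the map $T^{qm}$ sends $B(p,\varepsilon\Lambda^{-m})$ into $B(p,\varepsilon)$. Thus $\varepsilon\Lambda^{-m}\le C\rho^{qm}$ for all $m$, and $\Lambda\ge\rho^{-q}$. This proves (a), with $\lambda_0=1/\rho$. ■

**Proof of Theorem 2.** (i) Let $\Gamma$ be the joint cumulant of $\chi_B(X_{k_1}),\dots,\chi_B(X_{k_m})$, where $0=k_1\le\dots\le k_m=s$. By stationarity and summation, it suffices to prove

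$$|\Gamma|\le C_me^{-b_ms}\mu(2B).$$

This is clear for $s=0$. For $s>0$, we group the times as in Björklund and Gorodnik [1].

Choose $M\ge1$ with $L\rho_1^{M/2}\le1$. Let $a$ be the last index with $k_{a+1}>(M+1)k_a$. The gap $g=k_{a+1}-k_a$ satisfies $g\ge Mk_a$ and $g\ge\frac12(M+1)^{-m}s$. By (8), every mixed moment factorizes across this gap up to $C_m\rho_1^{g/2}$. The cumulant is a polynomial in these moments, and it vanishes when they factorize exactly. Hence $|\Gamma|\le C_m\rho_2^s$ for some $\rho_2=\rho_2(m)<1$.

This suffices if $\rho_2^{s/2}\le\mu(B)$. Otherwise, the moment formula for $\Gamma$ and (1) give

$$|\Gamma|\le\mu(B\cap T^{-s}B)+C_m\mu(B)^2\le K\rho^s\mu(2B)+C_m\rho_2^{s/2}\mu(B).$$

(iii) With $B=[x-h_n/2,x+h_n/2]$,

$$nh_n\operatorname{Var}f_n(x)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\frac{\gamma_{|k|}(B)}{h_n}.$$

By (1), the terms are dominated by $C\rho^{|k|}$. If $T^kx\ne x$, then $\gamma_k(B)/h_n\to0$. If $T^kx=x$, then $B\cap T^{-k}B$ lies between two intervals centred at $x$, of lengths $(1+o(1))h_n/|(T^k)'(x)|$. In that case $\gamma_k(B)/h_n\to f(x)/|(T^k)'(x)|$. The sum therefore tends to $vf(x)$.

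By (i), the cumulants of order $m\ge3$ of $\sqrt{nh_n}f_n(x)$ are $O((nh_n)^{1-m/2})$. The method of moments concludes.

(ii) In view of (i), it suffices to prove that $F(r)=\mu(B(x,r))/2r$ has a finite limit, with error $O(r^2)$. Call a chain *regular* if $V_1,\dots,V_n$ avoid $\mathcal S$. We need one more estimate.

**Lemma 4** *For a regular chain of $V=(x-R,x+R)\subset I$, the inverse branch $g:V\to V_n$ satisfies $|g'''|\le C|V_n|/R^3$ on $\frac12V$.*

**Proof.** Let $g_j:V\to V_j$ be the intermediate branches, and put $d_j=\operatorname{dist}(g_j,\mathcal C)$. By the Koebe principle, $|g_j'|\asymp|g_j'(x)|\le C|V_j|/R$ on $\frac34V$. On $\frac12V$, it follows that $d_j\ge bR|g_j'(x)|$, and then that $d_j\asymp d_j(x)$. Thus $G=\sum_j(g_j'/d_j)^2$ satisfies $G\asymp G(x)$ there.

The Schwarzian derivative $ST(y)$ is asymptotic to $-(\ell_c^2-1)/(2(y-c)^2)$ near $c$, and is bounded away from $\mathcal C$. Since $Sg=-\sum_j(ST\circ g_j)(g_j')^2$ and $\sum_j|V_j|^2\le C$, we get

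$$bG(x)-C/R^2\le Sg\le CG(x)\quad\text{on }\tfrac12V.$$

The function $u=|g'|^{-1/2}$ is a positive solution of $u''+\frac12(Sg)u=0$ on this interval, whose length is $R$. Sturm comparison gives $\inf Sg\le2\pi^2/R^2$. Hence $G(x)\le C/R^2$ and $|Sg|\le C/R^2$.

As $u\asymp u(x)$, we obtain $|u''|\le Cu(x)/R^2$, and so $|u'|\le Cu(x)/R$. Differentiating $|g'|=u^{-2}$ twice proves the lemma. ■

Let $V^i=B(x,2^{-i})$ for $i\ge i_0$, where $i_0$ is large. Constants may now depend on $x$. Let $j(i)$ be the first time $j\ge1$, possibly infinite, at which $T^j\mathcal S$ meets $V^i$. Since $x\notin Z$, we have $j(i)/i\to\infty$.

An irregular chain of $V^i$ passes, at some time $j\ge j(i)$, through one of at most $\#\mathcal S$ intervals of length at most $\lambda^{-j}$. By (7), the irregular components $V^i_n$ with $n\le N$ have total length at most

$$C(N+1)\lambda^{-\alpha j(i)}\le C(N+1)2^{-4i}.\tag{9}$$

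Let $r$ be small and $r/2\le r'\le r$. Choose $i_1$ with $2r\le2^{-i_1}<4r$, and put

$$w=\frac{\chi_{B(x,r)}}{2r}-\frac{\chi_{B(x,r')}}{2r'}.$$

This function has integral zero and is even about $x$. We estimate $\int w\,d\sigma_N=\sum_{n\le N}\int w\circ T^n$.

For each $n$, take the maximal intervals among the regular components $V_n^i$ with $i_0\le i\le i_1$. They are disjoint. By Taylor's formula and Lemma 4, one of level $i$ contributes at most $Cr^22^{3i}|V^i_n|$ in absolute value. If $i>i_0$, it lies in an irregular component of level $i-1$. By (9), the total contribution of these intervals is $O((N+1)r^2)$.

The rest of $T^{-n}B(x,r)$ lies in irregular components of level $i_1$. As $|w|\le1/r$, it contributes $O((N+1)r^3)$.

Dividing by $N+1$ and letting $N\to\infty$ gives $|F(r)-F(r')|\le Cr^2$. Summing over dyadic scales yields $F(r)=f(x)+O(r^2)$. ■

**Proof of Theorem 3.** We work with $T(y)=1-ay^2$ on $[1-a,1]$, an affine copy of $I$, and put $c_j=T^j(0)$. Code negative points by $\mathsf L$ and positive points by $\mathsf R$. Prescribe the itinerary of $c_1$ to be

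$$\mathsf{RLLL}\ \mathsf R^{w_1}(\mathsf{LRR})^{m_1}\ \mathsf R^{w_2}(\mathsf{LRR})^{m_2}\cdots$$

Let $j_s$ be the position where the block $(\mathsf{LRR})^{m_s}$ starts. Choose successively $w_1\ge3$, $m_s=j_s^2$ and $w_{s+1}\ge m_s^2$, in such a way that an even number of letters $\mathsf R$ precedes each position $j_s$.

We use the following standard facts on the quadratic family ([9], Chapters II and III).

- Every shift-maximal sequence is the kneading sequence of some $a\le2$.
- If that sequence is not eventually periodic, all cycles are repelling and itineraries separate points.
- If in addition the map is not renormalizable, it is exact on $[1-a,1]$.
- If all cycles are repelling and $0$ is not recurrent, the map is Collet–Eckmann.

Our sequence is not eventually periodic. It is shift-maximal and $0$ is not recurrent, because $\mathsf{RLL}$ occurs only at its start. A renormalization of period 2 would make its first and third letters equal. One of period $q\ge3$ would put an $\mathsf L$ at every position congruent to 2 modulo $q$, which the long runs of $\mathsf R$ forbid. So $T$ is admissible and TCE.

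A limit point $p$ of $(c_{j_s})$ has itinerary $(\mathsf{LRR})^\infty$, so $T^3p=p<0$. Fix a large $s$, and write $m=m_s$ and $y_i=c_{j_s+3i}$. The itineraries show that

$$p<y_0<\dots<y_{m-1}<0<y_m,$$

and that $T^3$ maps $[p,y_i]$ increasingly onto $[p,y_{i+1}]$ for $i<m$.

Put $d=y_0-p$. Then $|p|64^{-m}\le d\le C\lambda^{-3m}$. The lower bound uses $|T'|\le4$. The upper bound follows from shrinking, after cutting $[p,y_m]$ into pieces shorter than $\delta_0$. Set

$$M=\Big\lfloor\frac{\log(1/d)}{4\log64}\Big\rfloor,\qquad B=[p,y_M],\qquad R=|p|4^{-j_s},\qquad V=B(p,R).$$

Then $M<m$ and $d\le h=|B|\le d^{3/4}$. Also $M\asymp m\asymp\log(1/h)$ and $R=d^{o(1)}$ as $s\to\infty$.

Points of $V$ have itineraries starting with $\mathsf{LRRL}$, and the earlier blocks stay at distance at least $R$ from $p$. So $c_j\in V$ is possible only for $j=j_s+3i$ with $0\le i<m$, or for $j\ge j_{s+1}$. When $c_j\in V$, let $U_j$ be the component of $T^{-j}V$ containing $0$. Since $0$ is not recurrent, no chain of $V$ contains it twice. Thus $0$ is the only critical point of $T^j$ in $U_j$. By our parity choice, it is a maximum when $j=j_s+3i$.

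Let $F=\{y\in U_{j_s}:T^{j_s}y\ge p\}$. This interval is mapped by $T^{j_s}$ into $[p,y_0]$. It contains $B(0,\sqrt d\,L^{-j_s})$, so $\mu(F)\ge d^{1/2+o(1)}$.

*Upper bound on $\mu(B)$.* Let $j=j_s+3i$ with $i<m$ and $c_j\in V$, and put $F_i=\{y\in U_j:T^jy\ge p\}$. The interval $T^{j_s}F_i$ has right endpoint $y_0$. On it, $T^{3i}$ is strictly increasing and at least $p=T^{3i}p$. It is therefore contained in $[p,y_0]$, which gives

$$U_j\cap T^{-j}B\subset F_i\subset F.$$

Now split $\sigma_N(B)$ along the chains of $V$. Use Lemma 1 for the chains of degree one, the last inclusion for those passing through some $U_{j_s+3i}$, and (7) for the others. Dividing by $N+1$ and letting $N\to\infty$, we get, for large $s$,

$$\mu(B)\le Cd^{3/4}/R+m\,\mu(F)+C\lambda^{-\alpha j_{s+1}}\le(m+1)\mu(F).$$

*Lower bound on returns.* The interval $G=T^{j_s-3}F$ contains $c_{j_s-3}>0$ and avoids $0$. It satisfies $T^3G\subset[p,y_0]$ and $\mu(G)\ge\mu(F)$. For $1\le i<m$, the set $T^{-3}[p,y_i]$ thus contains the disjoint sets $[p,y_{i-1}]$ and $G$. By invariance and induction, $\mu([p,y_i])\ge i\,\mu(F)$. Hence, for $i\le M/2$,

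$$\mu(B\cap T^{-3i}B)\ge\mu([p,y_{M-i}])\ge\frac{M}{2(m+1)}\,\mu(B).$$

Since $\mu(B)\to0$, this proves the first assertion.

For the second, write $\operatorname{Var}N_n(B)=\sum_{|k|<n}(n-|k|)\gamma_{|k|}(B)$. We have $\gamma_k(B)\ge-\min(\mu(B)^2,K\rho^k)$, so the negative terms total $o(n\mu(B))$. The terms with $k=3i\le\min(3M,n)/2$ total at least $b\,n\,\mu(B)\log(1/h)$. ■

Lemma 3 has a consequence for the density itself. Applying it to the sets $B\cap\{f>t\}$, with $r=|B|/2$, gives the weak reverse Hölder inequality

$$\Big(\frac1{|B|}\int_Bf^p\Big)^{1/p}\le\frac{C_p}{|B|}\int_{2B}f,\qquad 1\le p<\frac{\ell_*}{\ell_*-1},$$

for every admissible TCE map and every interval $B\subset I$. Global $L^p$ bounds were proved by Bruin, Rivera-Letelier, Shen and van Strien [3] and by Rivera-Letelier and Shen [14]. Our decomposition at critical pull-backs follows the spirit of those papers, with Lemma 2 in the role of their backward contraction. The comparison with the local mass $\mu(2B)$ is what (1) requires.

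The converse in Theorem 1 concerns the mixing inequality only. We do not claim that the estimator is slower for maps that fail the TCE condition. Critical points of odd order are not covered, since (3) may fail for them.
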